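# A Dimension Barrier for Higher Order Analysis of First Order Langevin Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Gazeau study stochastic gradient Langevin dynamics (SGLD) through a modified stationary measure $\pi^N_\eta$, a polynomial of degree $N$ in the step size $\eta$. We determine how this approach depends on the dimension $d$, when the Poincaré constant and the operator norms of the higher derivatives of the loss are dimension-free. The error of $\pi^N_\eta$ is $O(\eta^{N+1}d^N)$ in Wasserstein distance and $O(\eta^{N+1}d^{N+1/2})$ in total variation. Both powers of $d$ are optimal for every $N\ge1$. For $1/d\le\eta\ll(d\log d)^{-1/2}$ the order cannot exceed $3/2$: every extrapolation from step sizes in fixed ratios misses the Gibbs mean by $\Omega(\eta^{3/2}\sqrt d/\log d)$ on some strongly convex loss of this class. Finally, for even $N$ the worst generalization error of $\pi^N_\eta$ on $n$ samples is $(1+\eta^Nd^{N-1})/n$ up to a logarithm. It is attained on a problem where SGLD itself has generalization error at most $1/n$.

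## 1 Introduction

Let $f(x,z)$ be the loss of a parameter $x\in\mathbb R^d$ on a data point $z\sim\mathcal D$. Given a sample $\mathbf z\sim\mathcal D^n$, write $F=\mathbb E f(\cdot,z)$ and $F_{\mathbf z}=\frac1n\sum_i f(\cdot,z_i)$. The expected generalization error of a data-dependent measure $\pi_{\mathbf z}$ is
$$\operatorname{gen}(\pi)=\mathbb E\,[\pi_{\mathbf z}(F)-\pi_{\mathbf z}(F_{\mathbf z})].$$

SGLD is a first order discretization of the Langevin diffusion, so its stationary law $\pi_\eta$ differs from the Gibbs distribution $\rho\propto e^{-F_{\mathbf z}}$ by $O(\eta)$. Li and Gazeau (2021) avoid this error by comparing SGLD with the signed measure
$$\pi^N_\eta=\rho\,(1+\eta\mu_1+\dots+\eta^N\mu_N)$$
of weak backward error analysis. For smooth losses they bound the approximation error by $C\eta^N$ and $|\operatorname{gen}(\pi^N_\eta)|$ by $C/(n(1-\eta))$. This gives a runtime of order $\epsilon^{-1/N}\log(1/\epsilon)$ for any $N$.

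The dependence of these constants on $d$ is not tracked, and two remarks in that paper point in opposite directions. Its discussion lists losses with dimension-free Poincaré constants. Its appendix shows that $\pi^1_\eta$ can fail to be positive once $\eta$ exceeds a multiple of $1/d$. For a Gaussian target the natural expansion parameter is $\eta\sqrt d$, so one might hope that enough smoothness gives runtime $\sqrt d\,\epsilon^{-1/N}$ in general.

We show that it does not: in the worst case the expansion parameter is $\eta d$. Our contributions are as follows.

- We prove bounds of every order with explicit powers of $d$.
- We construct strongly convex losses, with dimension-free bounds on all derivatives of order at least two, on which these powers are attained. The lower bounds apply to every polynomial modified measure and to Richardson–Romberg extrapolation.
- We show that $\pi^N_\eta$ can generalize polynomially worse than the algorithm it approximates.

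Section 2 states the results, Section 3 explains the ideas, and Section 4 discusses their scope. Sections 5–8 contain the proofs.

### 1.1 Related Works

Step size expansions of invariant measures, and their use for extrapolation, go back to Talay and Tubaro (1990). Debussche and Faou (2012) and Kopec (2015) developed weak backward error analysis, and Durmus et al. (2016) applied extrapolation to SGLD. These works treat $d$ as fixed. Time-uniform generalization bounds for SGLD itself were later obtained by coupling (Farghly and Rebeschini, 2021; Zhu et al., 2023).

Sharp dependence on $d$ is known at low order. The Euler scheme has Wasserstein bias $O(\eta\sqrt d)$, by Li, Zha and Tao (2022) under a third derivative condition and by Pedrotti and Whalley (2026) without one. Chen et al. (2024) show that this bias can concentrate in one coordinate.

The closest work is Chen, Chewi, Lu and Zhang (2026). They prove that Heun's method has worst case bias $\eta^{3/2}\sqrt d$ when only the Hessian is controlled. They use oscillatory targets, including a modulated one that shifts a stationary mean, and the spectral multiplier $\frac12-\psi$, with $\psi$ as in Section 3. Our example shares these features. The difference is that ours bounds all higher derivatives, which in fixed dimension removes every order barrier.

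| Paper | Regularity | Comparison | Error |
|---|---|---|---|
| Li and Gazeau (2021) | $6N+2$ derivatives | SGLD and $\pi^N_\eta$ | $C(d)\,\eta^N$ |
| Pedrotti and Whalley (2026) | Hessian bounds | Euler and $\rho$ | $\eta\sqrt d$ |
| Chen et al. (2026) | Hessian bounds | Heun and $\rho$ | $\eta^{3/2}\sqrt d$, sharp |
| Present work | all derivatives | SGLD and $\pi^N_\eta$ | $\eta^{N+1}d^N$, optimal power of $d$ |
| Present work, $\eta\ge1/d$ | all derivatives | extrapolated SGLD and $\rho$ | $\eta^{3/2}\sqrt d+(\eta\sqrt d)^{N+1}$, sharp up to $\log d$ |

*Table 1: Stationary errors, for smooth test functions in the first row and in Wasserstein distance in the others.*

Our random construction uses the Kahane–Salem–Zygmund net argument (Kahane, 1985). Gaussian random potentials also appear in the query lower bounds of Zhou and Suzuki (2026). The use of Poisson equations to bound bias follows Mattingly, Stuart and Tretyakov (2010).

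## 2 Main Results

For a tensor $A$, let $|A|$ be its Hilbert–Schmidt norm and $\|A\|_{\rm op}$ the supremum of $A[v_1,\dots,v_j]$ over unit vectors. For a signed measure $\nu$ of mass zero, set $\|\nu\|_{TV}=|\nu|(\mathbb R^d)$ and $\|\nu\|_{W_1}=\sup\{\nu(\phi):\operatorname{Lip}\phi\le1\}$. The space $C^\infty_{\rm pol}$ consists of smooth functions whose derivatives all grow at most polynomially. We normalize the inverse temperature to one.

**Assumption 2.1 (Regularity).** For all $x,z,z'$ and $j\ge2$,
$$|\nabla f(x,z)-\nabla f(x,z')|\le M_1,\qquad \|\nabla^jf(x,z)\|_{\rm op}\le M_j .$$
Also $\sup_z|f(0,z)|<\infty$, and $x\cdot\nabla f(x,z)\ge m|x|^2-m'$ for some $m>0$ and $m'$. These last two conditions are used only qualitatively.

**Assumption 2.2 (Poincaré).** For every finite convex combination $U$ of the losses, the probability measure proportional to $e^{-U}$ satisfies $\lambda\operatorname{Var}(u)\le\mathbb E|\nabla u|^2$, where $\lambda>0$.

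Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $N$, $\lambda$, finitely many $M_j$, and the nodes $\theta_i$ below. They never depend on $d$, $n$, $\eta$ or the minibatch size.

SGLD is the chain
$$X_{k+1}=X_k-\eta\nabla F_{\zeta_k}(X_k)+\sqrt{2\eta}\,\xi_k .$$
The $\xi_k$ are independent standard Gaussians. The $\zeta_k$ are independent uniform minibatches of a fixed size, drawn with or without replacement, so the full gradient is included.

The transition operator has a formal expansion $P_\eta=\sum_j\eta^jA_j$, with $A_0=I$ and $A_1=L=\Delta-\nabla F_{\mathbf z}\cdot\nabla$. The coefficients of $\pi^N_\eta$ are $\mu_0=1$ and the $\rho$-centered solutions of
$$-L\mu_k=\sum_{j=2}^{k+1}A_j^*\mu_{k+1-j},\tag{2.1}$$
with adjoints in $L^2(\rho)$. This is equivalent to the construction through the formal logarithm of $P_\eta$.

To cover all polynomial approximations at once, fix distinct nodes $\theta_0,\dots,\theta_N\in(0,1]$. Define
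$$\hat\pi^N_\eta=\sum_{i=0}^N\omega_i\,\pi_{\theta_i\eta},\qquad\text{where }\sum_i\omega_i\theta_i^k=\mathbf 1_{k=0}\ \text{ for }0\le k\le N.$$
If $\nu_t$ is any measure-valued polynomial of degree at most $N$ with mass one and $\nu_0=\rho$, then
$$\hat\pi^N_\eta-\rho=\sum_i\omega_i(\pi_{\theta_i\eta}-\nu_{\theta_i\eta}).\tag{2.2}$$
The relevant rates are
$$\mathcal E_{W}=(\eta\sqrt d)^{N+1}+\min\{\eta^{N+1}d^N,\ \eta^{3/2}\sqrt d\},\qquad \mathcal E_{TV}=\min\{\eta^{N+1}d^{N+1/2},\ \eta\sqrt d\}.$$
In both minima the two terms cross at $\eta=1/d$.

**Theorem 2.3 (Approximation of SGLD).** Let Assumptions 2.1 and 2.2 hold, $N\ge1$ and $\eta\le c/\sqrt d$. Then SGLD has a unique stationary law $\pi_\eta$, and
$$\|\pi_\eta-\pi^N_\eta\|_{W_1}\le C\eta^{N+1}d^N,\qquad\|\pi_\eta-\pi^N_\eta\|_{TV}\le C\eta^{N+1}d^{N+1/2},\tag{2.3}$$
$$\|\hat\pi^N_\eta-\rho\|_{W_1}\le C\mathcal E_W,\qquad\|\hat\pi^N_\eta-\rho\|_{TV}\le C\mathcal E_{TV}.\tag{2.4}$$

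For the lower bounds, call a loss *regular* if $\frac12I\preceq\nabla^2f\preceq\frac32I$ and Assumption 2.1 holds with the universal sequence $(M_j)$ fixed in Section 6.1. Such a loss satisfies Assumption 2.2 with $\lambda=1/2$, by the Bakry–Émery criterion.

**Theorem 2.4 (Dimension Barrier).** Let $N\ge1$, $d\ge C$ and $\eta\le c/\sqrt{d\log d}$.

1. Suppose that $N$ is odd or that $\eta\ge1/d$. Then, with suprema over regular losses and datasets,
$$\sup\|\hat\pi^N_\eta-\rho\|_{W_1}\ge\frac{c\,\mathcal E_W}{\log d},\qquad\sup\|\hat\pi^N_\eta-\rho\|_{TV}\ge\frac{c\,\mathcal E_{TV}}{\log d}.$$
2. Suppose that $\eta\ge1/d$. Take any real weights $\omega_i$ summing to one, possibly depending on $d$ and $\eta$. Then for some regular loss and dataset, $\nu=\sum_i\omega_i\pi_{\theta_i\eta}-\rho$ satisfies
$$|\nu(x_1)|\ge\frac{c\,\eta^{3/2}\sqrt d}{\log d},\qquad\|\nu\|_{TV}\ge\frac{c\,\eta\sqrt d}{\log d}.$$

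Taking $\eta=1/d$ in (2.2) shows that neither power of $d$ in (2.3) can be lowered, for any $N\ge1$ and any choice of coefficients in place of the $\mu_k$.

**Theorem 2.5 (Generalization of $\pi^N_\eta$).** Under the hypotheses of Theorem 2.3,
$$|\operatorname{gen}(\pi^N_\eta)|\le\frac Cn\,(1+\eta^Nd^{N-1}).$$
If $N$ is even and $d\ge C$, then for every $n$, minibatch size and $\eta\le c/\sqrt d$ there are a regular loss and a Bernoulli data distribution with
$$|\operatorname{gen}(\pi^N_\eta)|\ge\frac cn\Big(1+\frac{\eta^Nd^{N-1}}{\log d}\Big).$$
On this problem, SGLD started at a fixed point has generalization error at most $1/n$ in absolute value at every iteration.

**Corollary 2.6 (Runtime Complexity).** Let Assumptions 2.1 and 2.2 hold, $N\ge1$ and $\epsilon\in(0,\frac12)$. Suppose the law of $X_0$ has a density of norm at most $A$ in $L^2(\rho)$. With a suitable step size,
$$O\big(d^{\frac N{N+1}}\epsilon^{-\frac1{N+1}}\log(A/\epsilon)\big)$$
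iterations bring SGLD within $\epsilon$ of $\pi^N_\eta$ in $W_1$. Extrapolation approximates $\rho$ within $\epsilon$ in $W_1$ after $O(k_*\log(A/\epsilon))$ iterations, where
$$k_*=\sqrt d\,\epsilon^{-\frac1{N+1}}+\min\big\{d^{\frac N{N+1}}\epsilon^{-\frac1{N+1}},\ d^{1/3}\epsilon^{-2/3}\big\}.$$
Conversely, let $d\ge C$, and let $N$ be odd or $\epsilon\ge1/d$. If $\eta\le c/\sqrt{d\log d}$ guarantees $\|\hat\pi^N_\eta-\rho\|_{W_1}\le\epsilon$ for all regular losses, then $1/\eta\ge ck_*/\log d$.

## 3 Proof Overview

This section is heuristic. Only its definitions are used later.

### 3.1 Lower Bounds

Consider a small perturbation $\sigma V$ of the loss, with $\Delta V=-\ell V$. To first order, one Euler step maps the density $1+bV$ to $1+e^{-\eta\ell}(b-\eta\ell\sigma)V$. The fixed point is $b=-\sigma+\sigma\Psi(\eta\ell)$, where
$$\Psi(s)=s\,\psi(s)=1-\frac s{e^s-1}=\sum_{k\ge1}\Psi_ks^k .$$
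Here $-k!\,\Psi_k$ is the $k$th Bernoulli number, so $\Psi_k\ne0$ for even $k$. The Gibbs value is $b=-\sigma$. Thus the expansion parameter is $\eta\ell$.

In fixed dimension, bounded derivatives force $\sigma$ to decay faster than every power of $\ell$. In high dimension they do not. A random superposition of waves with frequencies in $\{\pm1\}^d$ has $\ell=d$ and unit variance, yet each directional derivative of each fixed order is uniformly $O(\sqrt{d\log d})$. We can therefore afford $\sigma\asymp(d\log d)^{-1/2}$.

### 3.2 Upper Bounds

Viewed as a function of its length $t$, one SGLD step solves a parabolic equation. Apart from a mean-zero minibatch term, the generator is a perturbation of $L$ of relative size $t\sqrt d$. An energy estimate then expresses $\pi_\eta$ as a Neumann series in $L^2(\rho)$. To bound the $\mu_k$, we work in Sobolev norms where each derivative costs $\sqrt d$.

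## 4 Discussion

**On the Poincaré Constant.** The hard losses have condition number at most three. A dimension-free Poincaré constant therefore does not prevent the constants from growing by a factor $d$ per order.

**On the Smoothness Conditions.** For $\eta\ge1/d$, the proof of (2.4) uses only $M_1,M_2,M_3$. By Theorem 2.4, bounding all further derivatives improves the worst case there by at most $\log d$. In particular the term $d^{1/3}\epsilon^{-2/3}$, known from low regularity lower bounds (Cao, Lu and Wang, 2021; Chen et al., 2026), persists for all $\epsilon\ge1/d$. Assumption 2.1 is stronger than that of Li and Gazeau. This strengthens our lower bounds and restricts our upper bounds.

**On Further Extensions.** We do not know whether the factor $\log d$ can be removed. The parity conditions come from the vanishing of the odd Bernoulli numbers. They leave open the exact error for even $N$ when $\eta\ll1/d$, and the exact generalization error for odd $N\ge3$. Our lower bounds concern polynomial approximation and extrapolation of SGLD, and are not oracle lower bounds.

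## 5 Approximation Bounds: Proof of Theorem 2.3

### 5.1 Notation and Basic Estimates

Fix $\mathbf z$ and put $U=F_{\mathbf z}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, using the Hilbert–Schmidt norm on tensors. The adjoint of $\nabla$ is $\delta v=-\operatorname{div}v+\nabla U\cdot v$, which acts columnwise on matrices. Set
$$\Lambda=\delta\nabla=-L,\qquad S_t=e^{-t\Lambda}.$$
The operator $\Lambda$ is self-adjoint with core $C^\infty_{\rm pol}$, and $\Lambda\ge\lambda$ on centered functions. Under dissipativity, $\Lambda^{-1}$ preserves the centered functions in $C^\infty_{\rm pol}$ (Pardoux and Veretennikov, 2001; Li and Gazeau, 2021, Section 6.2). We compute in $C^\infty_{\rm pol}$ and extend inequalities by density.

The commutation rule
$$\partial_i\delta v=\delta\partial_iv+\partial_i\nabla U\cdot v\tag{5.1}$$
gives Bochner's identity $\|\delta v\|^2=\rho\big(\sum_{ij}\partial_iv_j\,\partial_jv_i+v\cdot\nabla^2Uv\big)$. Together with the Poincaré inequality, these yield
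$$\|\delta v\|\lesssim\|v\|+\|\nabla v\|,\qquad\|\nabla u\|+\|\nabla^2u\|\lesssim\|\Lambda u\|,\qquad\|\nabla^3u\|\lesssim\|\Lambda\nabla u\|\lesssim\|\nabla\Lambda u\|.\tag{5.2}$$
Fixing all but one index of a $j$-tensor shows that
$$|A|\le d^{(j-1)/2}\|A\|_{\rm op}.\tag{5.3}$$
Call a vector or matrix field *tame* if it and each of its derivatives have dimension-free bounds in operator norm. The product of a tame matrix field and a tame field is tame.

### 5.2 One Step as a Parabolic Equation

Fix a minibatch $\zeta$ and let $0\le t\le c/\sqrt d$. Define
$$g=F_\zeta-U,\qquad H=\nabla^2F_\zeta,\qquad B=(I-tH)^{-1},\qquad\Gamma=B-I=tHB.$$
Then $\mathbb E_\zeta g=0$, and $\nabla g$, $H$ and all $\partial_t^\alpha B$ are tame. Let
$$P^\zeta_tu(x)=\mathbb E\,u\big(x-t\nabla F_\zeta(x)+\sqrt{2t}\,\xi\big),$$
so that $P_t=\mathbb E_\zeta P^\zeta_t$. The chain rule gives $\nabla P^\zeta_tu=(I-tH)P^\zeta_t\nabla u$. Hence
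$$\partial_tP^\zeta_tu=P^\zeta_t\Delta u-\nabla F_\zeta\cdot P^\zeta_t\nabla u=-\delta(P^\zeta_t\nabla u)+tH:P^\zeta_t\nabla^2u-\nabla g\cdot P^\zeta_t\nabla u.\tag{5.4}$$
With $w=P^\zeta_tu$ we have $P^\zeta_t\nabla u=B\nabla w$ and $P^\zeta_t\nabla^2u=B\nabla(B\nabla w)$. So $\partial_tw=\mathcal L_tw$, where
$$\mathcal L_tw=-\delta(B\nabla w)+\Gamma:\nabla(B\nabla w)-\nabla g\cdot B\nabla w,$$
$$\mathcal L_t^*u=\delta\big(B[\delta(u\Gamma)-\nabla u-u\nabla g]\big).\tag{5.5}$$

**Lemma 5.1.** For every integer $\alpha\ge0$, $\|(\partial_t^\alpha\mathcal L_t)w\|\lesssim d^{\alpha/2}\|\Lambda w\|$.

*Proof.* Expand
$$\mathcal L_tw=-\Lambda w-\nabla g\cdot B\nabla w-\delta(\Gamma\nabla w)+\Gamma:\nabla^2w+\Gamma:\nabla(\Gamma\nabla w).$$
For a tame matrix field $A$, (5.2) and (5.3) give $|A|\lesssim\sqrt d$ and
$$\|\nabla(A\nabla w)\|+\|\delta(A\nabla w)\|\lesssim\sqrt d\,\|\Lambda w\|.$$
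So a factor $\Gamma$ costs $t\sqrt d\le1$, and a factor differentiated in $t$ costs $\sqrt d$. At most $\alpha$ factors are differentiated. ∎

Write $\mathcal L_t=-\Lambda-J+E_t$, where $J=\nabla g\cdot\nabla$ and $E_t=\mathcal L_t-\mathcal L_0$. Then $\mathbb E_\zeta J=0$. Writing $\mathcal L'_0$ for the derivative at $t=0$,
$$\|E_tw\|\lesssim t\sqrt d\,\|\Lambda w\|,\qquad\|(E_t-t\mathcal L_0')w\|\lesssim t^2d\,\|\Lambda w\|,\qquad\|\nabla Jw\|\lesssim\|\Lambda w\|.\tag{5.6}$$

### 5.3 Comparison with the Diffusion

Let $\eta\le c/\sqrt d$, $T=I-S_\eta$ and $e_t=P^\zeta_tu-S_tu$.

**Lemma 5.2 (Energy Estimate).** For every minibatch,
$$\sup_{t\le\eta}\|\nabla e_t\|^2+\int_0^\eta\|\Lambda e_t\|^2dt\lesssim(1+\eta d)\|Tu\|^2,\tag{5.7}$$
$$\Big\|e_\eta-\int_0^\eta S_{\eta-t}(E_t-J)S_tu\,dt\Big\|\lesssim(\eta+\eta^2d)\|Tu\|.\tag{5.8}$$

*Proof.* Put $u_1=\mathbf 1_{[0,1/\eta]}(\Lambda)u$ and $u_2=u-u_1$. For $t\le\eta$, the spectral theorem gives
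$$t\|\Lambda S_tu\|+\eta\|\Lambda u_1\|+\|u_2\|\lesssim\|Tu\|.\tag{5.9}$$
We have $e_0=0$ and $\partial_te=-\Lambda e+(E_t-J)(e+S_tu)$. Pairing with $\Lambda e$,
$$\tfrac12\partial_t\|\nabla e\|^2+\|\Lambda e\|^2=\langle\Lambda e,\ E_te-Je+E_tS_tu-JS_tu_2\rangle-\langle\nabla e,\nabla JS_tu_1\rangle.$$
For small $c$ we have $\|E_te\|\le\frac14\|\Lambda e\|$. By (5.6), (5.9) and Young's inequality,
$$\partial_t\|\nabla e\|^2+\|\Lambda e\|^2\lesssim\eta^{-1}\|\nabla e\|^2+(d+\eta^{-1})\|Tu\|^2+\|\nabla S_tu_2\|^2.$$
The last term has time integral at most $\|u_2\|^2$. Gronwall's inequality on $[0,\eta]$ proves (5.7).

By Duhamel's formula, the left side of (5.8) is at most
$$\int_0^\eta\|(E_t-J)e_t\|\,dt\lesssim(\eta^{3/2}\sqrt d+\eta)\sqrt{1+\eta d}\,\|Tu\|.\qquad∎$$

Since $\|E_tS_tu\|\lesssim\sqrt d\,\|Tu\|$ and $\mathbb E_\zeta J=0$, we deduce
$$\|(P_\eta-S_\eta)u\|\lesssim\eta\sqrt d\,\|Tu\|,\tag{5.10}$$
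$$\|P^\zeta_\eta u-u\|\lesssim\|Tu\|+\eta\|\nabla u\|\lesssim\min\{\sqrt\eta\,\|\nabla u\|,\ \eta\|\Lambda u\|\}.\tag{5.11}$$
The operator $T$ is invertible on centered functions. So $KTu=(P_\eta-S_\eta)u$ and $K1=0$ define a bounded operator on $L^2(\rho)$, with
$$I-P_\eta=(I-K)T,\qquad\|K\|\le C\eta\sqrt d\le\tfrac1{10}.\tag{5.12}$$

Let $\Xi$ be $\frac12|\nabla U|^2-\Delta U$ minus its mean. Since $\nabla\Xi=\delta\nabla^2U$,
$$\langle\Xi,\Lambda w\rangle=\rho(\nabla^2U:\nabla^2w),\qquad\text{and therefore}\quad\|\Xi\|\lesssim\sqrt d.\tag{5.13}$$

**Proposition 5.3 (Stationary Density).** SGLD has a unique stationary law. Its density with respect to $\rho$ is $\mu=(I-K^*)^{-1}1$, and
$$\|\mu-1\|\lesssim\eta\sqrt d,\qquad\|\mu-1-\eta\,\psi(\eta\Lambda)\Xi\|\lesssim\eta+\eta^2d.$$

*Proof.* By (5.12), $\mu\rho$ is an invariant signed measure of mass one. The positive and negative parts of a finite invariant measure are invariant. The transition density is positive, so two nonzero invariant positive measures cannot be mutually singular. This gives both $\mu\ge0$ and uniqueness.

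The Neumann series gives the first bound, and also $\|\mu-1-K^*1\|\lesssim\eta^2d$. Next,
$$\mathcal L'_0w=-\delta(H\nabla w)+H:\nabla^2w-\nabla g\cdot H\nabla w,$$
so $\mathbb E_\zeta\,\rho(\mathcal L'_0w)=\langle\Xi,\Lambda w\rangle+O(\|\Lambda w\|)$. Using (5.6), (5.8) and (5.9),
$$\langle K^*1,Tu\rangle=\mathbb E_\zeta\,\rho(e_\eta)=\int_0^\eta t\,\langle\Xi,\Lambda S_tu\rangle\,dt+O\big((\eta+\eta^2d)\|Tu\|\big).$$
Finally $\int_0^\eta t\Lambda S_t\,dt=\eta\,\psi(\eta\Lambda)T$, and both $K^*1$ and $\Xi$ are centered. ∎

### 5.4 An Expansion for Large Steps

Define $\mathcal Q\phi=\frac12\nabla^2U:\nabla^2\Lambda^{-1}(\phi-\rho(\phi))$.

**Proposition 5.4.** If $\eta\le c/\sqrt d$ and $\|\nabla\phi\|\le1$, then
$$\Big|\pi_\eta(\phi)-\sum_{j=0}^N\eta^j\rho(\mathcal Q^j\phi)\Big|\lesssim\eta+\eta^{3/2}\sqrt d+(\eta\sqrt d)^{N+1}.$$

*Proof.* Let $u=\Lambda^{-1}(\phi-\rho(\phi))$. By (5.2), the first three derivatives of $u$, as well as $\Lambda\nabla u$, have norm $O(1)$. Bounding each directional derivative gives
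$$|\mathcal Q\phi|+|\nabla\mathcal Q\phi|\lesssim\sqrt d\,(|\nabla^2u|+|\nabla^3u|).$$
Thus $\|\mathcal Q\phi\|+\|\nabla\mathcal Q\phi\|\lesssim\sqrt d\,\|\nabla\phi\|$.

Put $v_t=P^\zeta_t\nabla u-\nabla u$. Apply (5.11) componentwise, and use $\nabla P^\zeta_t\nabla u=(I-tH)P^\zeta_t\nabla^2u$, to get
$$\|v_t\|\lesssim t,\qquad\|P^\zeta_t\nabla^2u-\nabla^2u\|+\|\nabla v_t\|\lesssim\sqrt t .$$
Stationarity says that $\mathbb E_\zeta\frac1\eta\int_0^\eta\langle\mu,\partial_tP^\zeta_tu\rangle\,dt=0$. Insert (5.4) and replace $P^\zeta_t$ by the identity on its right side. The first term changes by
$$|\langle\mu,\delta v_t\rangle|=|\langle\mu-1,\delta v_t\rangle|\lesssim\eta\sqrt d\,\sqrt t .$$
The other two change by $O(t^{3/2}\sqrt d)$ and $O(t)$. Averaging what remains gives
$$\pi_\eta(\phi)=\rho(\phi)+\eta\,\pi_\eta(\mathcal Q\phi)+O\big((\eta+\eta^{3/2}\sqrt d)\|\nabla\phi\|\big).$$
Iterate this identity $N+1$ times. ∎

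### 5.5 Bounds on the Coefficients

For a field $u$, write $u=\mathcal O(b)$ if $\|\nabla^ju\|\le C_j\,b\,d^{j/2}$ for every $j\ge0$, with dimension-free $C_j$. For fixed $N$, only finitely many $j$ are needed.

**Lemma 5.5.**

1. Let a function $u$ and a vector field $v$ be $\mathcal O(b)$. Let $A$ be a tame matrix field and $w$ a tame vector field. Then $Av$ and $uw$ are $\mathcal O(b)$, and $uA=\mathcal O(b\sqrt d)$.
2. Both $\nabla$ and $\delta$ map $\mathcal O(b)$ to $\mathcal O(b\sqrt d)$.
3. If $\|u\|\lesssim b$ and $\Lambda u=\mathcal O(bd)$, then $u=\mathcal O(b)$. If $\Lambda u=\mathcal O(b)$, then $\nabla u=\mathcal O(b)$.

*Proof.* Part 1 follows from Leibniz's rule and (5.3). For $Av$, note that contracting $\nabla^lA$ with a vector $y$ leaves an $(l+1)$-tensor of operator norm $O(|y|)$.

Iterating (5.1) and using (5.3) in the same way gives
$$|\nabla^j\delta v-\delta\nabla^jv|\lesssim\sum_{l=1}^jd^{(l-1)/2}|\nabla^{j-l}v|,$$
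where $\delta$ acts on the original index of $v$. With (5.2), this proves part 2. Taking $v=\nabla u$ gives
$$\|\nabla^{j+2}u\|\lesssim\|\Lambda\nabla^ju\|\lesssim\|\nabla^j\Lambda u\|+\sum_{l=1}^jd^{(l-1)/2}\|\nabla^{j-l+1}u\|.$$
Part 3 follows by induction, starting from $\|\nabla u\|^2\le\|u\|\,\|\Lambda u\|$ and $\|\nabla u\|\lesssim\|\Lambda u\|$ respectively. ∎

We use two classes of bounds:
$$u\in\mathcal U\ \text{ means }\ u,\nabla u=\mathcal O(1),\qquad u\in\mathcal V\ \text{ means }\ u=\delta v\text{ with }v=\mathcal O(1/d).$$
By Lemma 5.5, $\mathcal V\subset\mathcal O(d^{-1/2})\subset\mathcal U$. Every centered $u=\mathcal O(1/d)$ lies in $\mathcal V$, by taking $v=\nabla\Lambda^{-1}u$. Moreover,
$$u\in\mathcal V\quad\Longrightarrow\quad\|\Lambda^{j/2}u\|\lesssim d^{(j-1)/2}\quad\text{for }j=-1,0,1,2.\tag{5.14}$$

For $t\le\min\{1/d,\,c/\sqrt d\}$, define the normalized operators
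$$Y_\alpha=Y_\alpha(t)=d^{-1-\alpha}\partial_t^\alpha\mathcal L_t^*,\qquad R=d\,\Lambda^{-1}.$$

**Lemma 5.6.**

(a) Each $Y_\alpha$ maps $\mathcal U$ to $\mathcal V$.

(b) For $\alpha\ge1$, $RY_\alpha$ maps $\mathcal O(b)$ to $\mathcal O(bd^{-\alpha/2})$.

(c) For a tame vector field $w$, the map $u\mapsto\Lambda^{-1}\delta(uw)$ preserves $\mathcal V$.

(d) Each $RY_\alpha$ preserves $\mathcal V$.

*Proof.* (a) For $u\in\mathcal U$, the field inside the outer $\delta$ in (5.5) is $\mathcal O(td+1)=\mathcal O(1)$. Its derivatives in $t$ are $\mathcal O(d)$.

(b) Duality and Lemma 5.1 give $\|RY_\alpha u\|\lesssim bd^{-\alpha/2}$. By (5.5), $\Lambda RY_\alpha u=\mathcal O(bd^{3/2-\alpha})$. Since $\frac32-\alpha\le1-\frac\alpha2$, Lemma 5.5(3) applies.

(c) Write $u=\delta v$ with $v=\mathcal O(1/d)$. Then
$$|\langle\delta(uw),\phi\rangle|=|\langle v,\nabla(w\cdot\nabla\phi)\rangle|\lesssim d^{-1}\|\Lambda\phi\|.$$
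Also $\delta(uw)=\mathcal O(1)$. Lemma 5.5(3) gives $\Lambda^{-1}\delta(uw)=\mathcal O(1/d)$.

(d) For $\alpha\ge1$, use (b). For $\alpha=0$, use (c), the bound $td\le1$, and
$$RY_0(t)u=-u-\Lambda^{-1}\delta(u\nabla g)+d\int_0^tRY_1(s)u\,ds.\qquad∎$$

Define $D_0=I$ and $D_{j+1}(t)=\partial_tD_j(t)+\mathcal L_t^*D_j(t)$. Then
$$\partial_t^j\langle u,P^\zeta_t\phi\rangle=\langle D_j(t)u,P^\zeta_t\phi\rangle,\qquad A_j^*=\frac1{j!}\,\mathbb E_\zeta D_j(0).$$
The operator $d^{-j}D_j$ is a linear combination of products $Y_{\alpha_1}\cdots Y_{\alpha_p}$ with $\sum_i(\alpha_i+1)=j$, and its coefficients depend only on $j$. Apply (a) and (d) to products with $p\ge2$, and (b) to the single factor $Y_{j-1}$. For $j\ge2$ and $u\in\mathcal U$, this gives
$$Rd^{-j}D_ju=\mathcal O(d^{-1/2}),\qquad\text{and}\quad Rd^{-j}D_ju\in\mathcal V\ \text{ if }j\ge3\text{ or }u=\mathcal O(d^{-1/2}).\tag{5.15}$$
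For $\bar\mu_k=d^{-k}\mu_k$, the recursion (2.1) reads $\bar\mu_k=\sum_{j=2}^{k+1}Rd^{-j}A_j^*\bar\mu_{k+1-j}$. Induction from $\bar\mu_0=1\in\mathcal U$ yields
$$\bar\mu_1=\mathcal O(d^{-1/2}),\qquad\bar\mu_k\in\mathcal V\quad(k\ge2).\tag{5.16}$$

### 5.6 Completing the Proof

Put $\tau=\eta d$ and $\mu^N=\sum_{k\le N}\eta^k\mu_k$.

**Case $\tau\le1$.** Expand $t\mapsto\langle\mu_k,P^\zeta_tu\rangle$ to order $N+1-k$ with integral remainder. The polynomial terms cancel by (2.1), leaving
$$\langle\mu^N,P_\eta u-u\rangle=\mathbb E_\zeta\int_0^\eta\big[\langle\Lambda y_t,S_tu\rangle+\langle\nabla y_t,\nabla e_t\rangle\big]dt,$$
where
$$y_t=\sum_{k=0}^N\eta^k\frac{(\eta-t)^{N+1-k}}{(N+1-k)!}\,\Lambda^{-1}D_{N+2-k}(t)\mu_k .$$
Since $N\ge1$, (5.15) and (5.16) give $\tau^{-N-1}y_t\in\mathcal V$.

By (5.7) and (5.14), the second term in the integral contributes $O(\tau^{N+1}\eta\|Tu\|)$. For the first, use (5.14) and the spectral inequality $\eta\Lambda T^{-1}\le I+\eta\Lambda$ on centered functions. Together,
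$$|\langle\mu^N,P_\eta u-u\rangle|\lesssim\tau^{N+1}\min\{d^{-1/2}\|Tu\|,\ d^{-1}\|\nabla Tu\|\}.$$
By (5.12), the left side equals $|\langle(I-K^*)(\mu-\mu^N),Tu\rangle|$. The first entry of the minimum therefore gives
$$\|\mu-\mu^N\|\lesssim\tau^{N+1}d^{-1/2}.\tag{5.17}$$
In particular $\|K^*(\mu-\mu^N)\|\lesssim\tau^{N+1}/d$. The second entry then gives
$$|\langle\mu-\mu^N,\phi\rangle|\lesssim\tau^{N+1}d^{-1}\|\nabla\phi\|.$$
This proves (2.3), and (2.4) follows from (2.2).

**Case $\tau>1$.** Here $\eta\le\eta^{3/2}\sqrt d\le\eta^2d$, so (2.4) follows from Propositions 5.3 and 5.4. Proposition 5.3 and (5.16) give $\|\mu-\mu^N\|\lesssim\tau^Nd^{-1/2}$, which implies the total variation bound in (2.3).

Compare Proposition 5.4 with (5.17) as the step size tends to zero. This shows $\langle\mu_1,\phi\rangle=\rho(\mathcal Q\phi)+O(\|\nabla\phi\|)$. Proposition 5.4 with $N=1$ now gives $\|\pi_\eta-\pi^1_\eta\|_{W_1}\lesssim\tau^2/d$. By (5.14) and (5.16), each further term $\eta^k\mu_k\rho$ has $W_1$ norm $O(\tau^k/d)$. This completes (2.3). ∎

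## 6 Dimension Barrier: Proof of Theorem 2.4

### 6.1 Construction of the Loss

Write $x=(x_1,y)$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d-1}$.

**Lemma 6.1.** There are universal constants $C,C_0,C_1,\dots$ with the following property. For all $d\ge2$ and $r\in(0,1]$, there is a trigonometric polynomial $G$ on $\mathbb R^{d-1}$ such that $\Delta G=-(d-1)G$ and
$$\sup_y\|\nabla^jG(y)\|_{\rm op}\le C_j\sqrt{d\log d}\qquad\text{for all }j\ge0,\tag{6.1}$$
$$\int\Big[e^{G(ry)^2/4}+\frac{|(\nabla G)(ry)|^8}{d^4}+\frac{|y\cdot(\nabla G)(ry)|^4}{d^2}\Big]d\gamma(y)\le C,\tag{6.2}$$
$$\int G(ry)^2\,d\gamma(y)\ge\tfrac12.\tag{6.3}$$

*Proof.* With independent standard Gaussians $\xi_I$, let
$$G(y)=\sum_{I\subset\{1,\dots,d-1\}}\xi_I\prod_{i\in I}\sin y_i\prod_{i\notin I}\cos y_i .$$
Its covariance is $\prod_i\cos(y_i-y'_i)=\mathbb E\cos(\varepsilon\cdot(y-y'))$, where $\varepsilon$ is a uniform sign vector. So $G(y)$ and $\nabla G(y)$ are standard Gaussian, and the integral in (6.2) has bounded expectation. For a unit vector $v$, the Gaussian variable $\partial_v^jG(y)$ has variance $\mathbb E(\varepsilon\cdot v)^{2j}\le(2j-1)!!$.

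Let $Z_j$ be the left side of (6.1). A symmetric tensor on Euclidean space attains its operator norm on the diagonal, so $Z_j=\sup_{y,|v|=1}|\partial_v^jG(y)|$. Since $\partial_iG$ is a translate of $G$,
$$|\partial_v^jG(y)-\partial_{v'}^jG(y')|\le Z_j\big(|y-y'|_{\ell^1}+j|v-v'|\big).$$
By periodicity, $Z_j$ is therefore at most twice a maximum over a net of $(C(j+1)d)^d$ points. The Gaussian maximal inequality gives $\mathbb EZ_j\le C_j'\sqrt{d\log d}$.

Apply Markov's inequality with failure probability $2^{-j}/100$ for $Z_j$, and $1/100$ for (6.2). Then (6.1) and (6.2) hold together with probability at least $0.97$. The integral in (6.3) has mean one and second moment at most three. By the Paley–Zygmund inequality, (6.3) holds with probability at least $1/12$. The two events intersect. ∎

Define
$$V(x)=\sin(rx_1+\tfrac\pi4)\,G(ry),\qquad\tilde V(x)=\cos(rx_1+\tfrac\pi4)\,G(ry),$$
$$\ell=r^2d,\qquad\kappa=\frac{\sqrt d}\ell,\qquad\sigma=\frac{c_0\,\kappa}{\sqrt{\log d}}.$$
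Both $V$ and $\tilde V$ are eigenfunctions of $-\Delta$ with eigenvalue $\ell$. Our loss is
$$f(x,z)=\tfrac12|x-ze_1|^2+\sigma V(x),\qquad z\in\{0,1\}.\tag{6.4}$$
By (6.1), $\|\sigma\nabla^jV\|_{\rm op}\le c_0C''_j\,r^{j-2}$ with universal $C''_j$. Choose $c_0\le\frac12$ such that $c_0C''_2\le\frac12$. Then $f$ is regular with $M_1=1$, $M_2=\frac32$ and $M_j=c_0C_j''$ for $j\ge3$. This fixes the sequence $(M_j)$.

### 6.2 Stationary Response

Let $a=\frac1n\sum_iz_i$. Up to a constant, $U=\frac12|x-ae_1|^2+\sigma V$. Stationarity gives $\pi_t(\partial_1U)=0$, that is,
$$\pi_t(x_1)=a-\sigma r\,\pi_t(\tilde V).\tag{6.5}$$
The same identity holds for $\rho$. By uniqueness of the expansion (5.17), it also holds for $\pi^N_t$.

**Lemma 6.2.** If $\kappa\le c$ and $0<t\ell\le1$, then for every dataset and minibatch size,
$$\pi_t(\tilde V)-\rho(\tilde V)=\sigma b_0\cos(2ra)\,\Psi(t\ell)+O(\kappa^2),$$
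where $b_0=\frac12e^{-2r^2}\int G(ry)^2d\gamma\asymp1$. Also $\|\tilde V\|_{L^4(\rho)}\lesssim1$.

*Proof.* Let $\gamma_a=\mathcal N(ae_1,I)$. Then $d\rho/d\gamma_a\propto e^{-\sigma V}$, and (6.2) gives $\|d\rho/d\gamma_a-1\|_{L^2(\gamma_a)}\lesssim\sigma$. By Cauchy–Schwarz, $L^p(\rho)$ norms are controlled by $L^{2p}(\gamma_a)$ norms. Hence $V$ and $\tilde V$ are bounded in $L^4(\rho)$, $\|\nabla\tilde V\|\lesssim\sqrt\ell$, and
$$\|(\Lambda-\ell)\tilde V\|=\|(x-ae_1+\sigma\nabla V)\cdot\nabla\tilde V\|\lesssim\sqrt\ell+\sigma\ell\lesssim\sqrt d.\tag{6.6}$$
In particular $\rho(\tilde V)=O(\kappa)$.

The function $\psi$ is bounded and Lipschitz on $[0,\infty)$, so (6.6) gives $\|(\psi(t\Lambda)-\psi(t\ell))\tilde V\|\lesssim t\sqrt d$. We also have $t\sqrt d\le\kappa$ and $t\le1/\ell\le\kappa^2$. Proposition 5.3 and (5.13) now give
$$\pi_t(\tilde V)-\rho(\tilde V)=t\,\psi(t\ell)\,\langle\Xi,\tilde V\rangle+O(\kappa^2).$$

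Let $\Xi_0$ be $\frac12|\nabla U|^2$ minus its mean, so that $\Xi=\Xi_0+\sigma\ell\,(V-\rho(V))$. We have
$$\|\Xi_0\|\lesssim\|\nabla\Xi_0\|\lesssim\|\nabla U\|=\rho(\Delta U)^{1/2}\lesssim\sqrt d .$$
By (6.6), $\ell\langle\Xi_0,\tilde V\rangle=\langle\nabla\Xi_0,\nabla\tilde V\rangle+O(d)=O(d)$. Thus $t\langle\Xi_0,\tilde V\rangle=O(\kappa^2)$. Finally,
$$\operatorname{Cov}_\rho(V,\tilde V)=\gamma_a(V\tilde V)+O(\kappa)=b_0\cos(2ra)+O(\kappa),$$
and $\sigma\le\kappa$. ∎

**Lemma 6.3.** Let $r=1$, $d\ge C$ and $\tau_0=d^{-1/(2N+4)}$. For $1\le k\le N+1$ and $\tau=\eta d\le1$,
$$\langle\bar\mu_k,\tilde V\rangle=\sigma b_0\cos(2a)\,\Psi_k+O(\tau_0d^{-1/2}),\tag{6.7}$$
$$(\hat\pi^N_\eta-\rho)(\tilde V)=\sigma b_0\cos(2a)\sum_i\omega_i\Psi(\theta_i\tau)+O(\tau_0d^{-1/2}\tau^{N+1}).\tag{6.8}$$
Here $\tau_0d^{-1/2}=o(\sigma)$ as $d\to\infty$.

*Proof.* For $0<s\le1$, let
$$\chi(s)=\pi_{s/d}(\tilde V)-\rho(\tilde V)-\sigma b_0\cos(2a)\Psi(s).$$
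Lemma 6.2 gives $\chi(s)=O(1/d)$. The bound (5.17) at order $N+1$ gives
$$\chi(s)=\sum_{k=1}^{N+1}\chi_ks^k+O(d^{-1/2}s^{N+2}),\qquad\chi_k=\langle\bar\mu_k,\tilde V\rangle-\sigma b_0\cos(2a)\Psi_k .$$
Since $\tau_0^{N+2}=d^{-1/2}$, this polynomial is $O(1/d)$ on $(0,\tau_0]$. Equivalence of norms on polynomials of fixed degree gives $|\chi_k|\lesssim d^{-1}\tau_0^{-k}\le\tau_0d^{-1/2}$, which is (6.7).

The error in (6.8) is $\sum_i\omega_i\chi(\theta_i\tau)$. If $\tau\le\tau_0$, use the expansion of $\chi$, whose terms of degree at most $N$ cancel. If $\tau>\tau_0$, use $\chi=O(1/d)$ and $1/d\le\tau_0d^{-1/2}\tau^{N+1}$. ∎

### 6.3 Completing the Proof

Take the all-zero dataset, so $a=0$, and let $\nu=\sum_i\omega_i\pi_{\theta_i\eta}-\rho$. By (6.5) and Hölder's inequality,
$$|\nu(x_1)|=\sigma r\,|\nu(\tilde V)|,\qquad|\nu(\tilde V)|^2\le\|\nu\|_{TV}\,\Big\|\frac{d\nu}{d\rho}\Big\|\,\|\tilde V\|_{L^4(\rho)}^2 .\tag{6.9}$$

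**Small steps.** Let $N$ be odd and $r=1$. Then $\Psi_{N+1}\ne0$ and $\sum_i\omega_i\theta_i^{N+1}=(-1)^N\prod_i\theta_i\ne0$. So there is $c_1\in(0,1]$ such that $|\sum_i\omega_i\Psi(\theta_i\tau)|\gtrsim\tau^{N+1}$ for $\tau\le c_1$.

For $\tau=\eta d\le c_1$ and large $d$, (6.8) gives $|\nu(\tilde V)|\gtrsim\sigma\tau^{N+1}$. By (5.17) and (2.2), $\|d\nu/d\rho\|\lesssim\tau^{N+1}d^{-1/2}$. Since $\sigma^2\asymp1/(d\log d)$, (6.9) yields
$$|\nu(x_1)|\gtrsim\frac{\eta^{N+1}d^N}{\log d},\qquad\|\nu\|_{TV}\gtrsim\frac{\eta^{N+1}d^{N+1/2}}{\log d}.$$

**Large steps.** Let $\eta d\ge c_1$, where $c_1=1$ if $N$ is even. Allow any weights summing to one, and put $\Omega=\sum_i|\omega_i|\ge1$.

The functions $s\mapsto\Psi(\theta_is)$ are linearly independent on every interval. Indeed, they are meromorphic, and in a nontrivial combination the largest node present gives an uncancelled pole at $2\pi\mathrm i/\theta_i$. By equivalence of norms, there is $s\in[c_1/2,c_1]$ with $|\sum_i\omega_i\Psi(\theta_is)|\gtrsim\Omega$.

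Choose $r^2=s/(\eta d)\le1$. Then $\eta\ell=s$ and $\kappa\asymp\eta\sqrt d$. Lemma 6.2 gives
$$|\nu(\tilde V)|\ge\Omega\,(c\sigma-C\kappa^2)\gtrsim\Omega\sigma,$$
because $\eta\sqrt{d\log d}$ is sufficiently small. Proposition 5.3 gives $\|d\nu/d\rho\|\lesssim\Omega\kappa$. By (6.9),
$$|\nu(x_1)|\gtrsim\sigma^2r\asymp\frac{\eta^{3/2}\sqrt d}{\log d},\qquad\|\nu\|_{TV}\gtrsim\frac{\sigma^2}\kappa\asymp\frac{\eta\sqrt d}{\log d}.$$

This proves part 2. It also proves part 1, apart from the term $(\eta\sqrt d)^{N+1}$ in $\mathcal E_W$. That term is attained by the quadratic loss, as shown in Appendix A. ∎

## 7 Generalization: Proof of Theorem 2.5

### 7.1 Upper Bound

Let $\bar{\mathbf z}$ be $\mathbf z$ with $z_1$ replaced by an independent copy $\bar z_1$, and put $h=f(\cdot,\bar z_1)-f(\cdot,z_1)$. For a rule that is symmetric in the data, exchanging $z_1$ and $\bar z_1$ as in Bousquet and Elisseeff (2002) gives
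$$\operatorname{gen}(\pi)=\mathbb E\,\pi_{\mathbf z}(h)=\tfrac12\,\mathbb E\,(\pi_{\mathbf z}-\pi_{\bar{\mathbf z}})(h).\tag{7.1}$$
The field $\nabla h$ is tame. So it suffices to bound the change of $\pi^N_\eta$ in $W_1$.

**Step 1. Differentiating in the data.** Replace the first loss by $f(\cdot,z_1)+sh$ for $s\in[0,1]$. Both assumptions continue to hold. Let a dot denote $\partial_s$. Then $\dot F_\zeta=q_\zeta h$, where $q_\zeta\ge0$ and $\mathbb E_\zeta q_\zeta=1/n$. Consequently
$$\dot P^\zeta_tu=-t\,q_\zeta\,(B\nabla h)\cdot\nabla P^\zeta_tu.\tag{7.2}$$

Work with the formal series $P_{[s]}=\sum_jt^jA_j$ and $\Pi_s=\rho\sum_kt^k\mu_k$ at parameter $s$. Given $\phi\in C^\infty_{\rm pol}$, solving Poisson equations order by order gives a formal series $u$ with $(I-P_{[s]})u=t(\phi-\Pi_s(\phi))$. Therefore
$$t\,(\Pi_{s'}-\Pi_s)(\phi)=\Pi_{s'}\big((P_{[s']}-P_{[s]})u\big).$$
Each $A_j$ is polynomial in $s$. On a fixed test function, each coefficient of $\Pi_{s'}$ is bounded in $s'$, by (5.16) and dissipativity. So this identity shows first that the coefficients of $\Pi_s(\phi)$ are continuous in $s$, and then that they are differentiable, with $t\dot\Pi(\phi)=\Pi(\dot Pu)$.

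It follows that $\dot\Pi=\rho\sum_kt^k\nu_k$, where the centered functions $\nu_k$ solve $(I-P^*)\sum_kt^k\nu_k=\dot P^*\sum_kt^k\mu_k$. By (7.2), this reads
$$\Lambda\nu_k=\sum_{j=2}^{k+1}A_j^*\nu_{k+1-j}-\sum_{j+\alpha+l=k}\frac1{j!}\,\mathbb E_\zeta\big[q_\zeta\,D_j(0)\,\delta(\mu_lH^\alpha\nabla h)\big].\tag{7.3}$$

**Step 2. Counting powers of $d$.** Put $\bar\nu_k=nd^{-k}\nu_k$. Then $\bar\nu_0=\rho(h)-h\in\mathcal U$. For $k\ge1$, the second sum in (7.3) contributes to $\bar\nu_k$ averages of terms
$$d^{-\alpha}\,Rd^{-j}D_j(0)\big[d^{-1}\delta(\bar\mu_lH^\alpha\nabla h)\big].$$
The bracket lies in $\mathcal V$. If $j\ge1$, so does the whole term, by Lemma 5.6(a) and (d).

If $j=0$, the term is $d^{-\alpha}\Lambda^{-1}\delta(\bar\mu_lH^\alpha\nabla h)$. Since $\|\Lambda^{-1}\delta v\|\lesssim\|v\|$, Lemma 5.5 shows that $\Lambda^{-1}\delta$ preserves $\mathcal O(b)$. There are three cases:

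- If $\alpha\ge1$, the term is $\mathcal O(1/d)$ and so lies in $\mathcal V$.
- If $\alpha=0$ and $k\ge2$, it lies in $\mathcal V$ by Lemma 5.6(c).
- If $\alpha=0$ and $k=1$, it is $\mathcal O(d^{-1/2})$.

The first sum in (7.3) is handled by (5.15). By induction, $\bar\nu_1=\mathcal O(d^{-1/2})$ and $\bar\nu_k\in\mathcal V$ for $k\ge2$. Integrating in $s$,
$$\|\pi^N_{\eta,\mathbf z}-\pi^N_{\eta,\bar{\mathbf z}}\|_{W_1}\lesssim\frac1n\Big(1+\eta\sqrt d+\sum_{k=2}^N\eta^kd^{k-1}\Big)\lesssim\frac{1+\eta^Nd^{N-1}}n .$$
With (7.1), this proves the upper bound.

### 7.2 Lower Bound

Use (6.4) with $r=1$ and $z_i\sim\operatorname{Bernoulli}(p)$. Then $F-F_{\mathbf z}=(a-p)(x_1-\frac12)$, and $\Phi(a)=\pi^N_{\eta,\mathbf z}(x_1)$ depends on the data only through $a$. Differentiating the binomial law, as in fingerprinting arguments (Dwork et al., 2015), gives
$$\operatorname{gen}(\pi^N_\eta)=\mathbb E_p[(a-p)\Phi(a)]=\frac{p(1-p)}n\,\frac d{dp}\mathbb E_p\Phi(a).\tag{7.4}$$

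Put $\tau=\eta d$ and $\Theta=\eta^Nd^{N-1}/\log d\asymp\sigma^2\tau^N$. First suppose that $\Theta$ exceeds a large constant. Then $\tau\ge d^{1/N}$, so (6.5) and (6.7) give
$$\Phi(a)=O(1)-\sigma^2b_0\Psi_N\tau^N\big(\cos2a+o(1)\big).$$
Here $\Psi_N\ne0$, and $o(1)\to0$ as $d\to\infty$, uniformly in $a$, $n$, $\eta$ and the minibatch size.

Couple the sample means $a\le a'$ for $p=\frac14$ and $p=\frac34$. Then
$$\cos2a-\cos2a'=2\sin(a+a')\sin(a'-a)\gtrsim(a'-a)^2,$$
and $\mathbb E(a'-a)^2\ge\frac14$. Hence $|\mathbb E_{3/4}\Phi-\mathbb E_{1/4}\Phi|\gtrsim\Theta$. By the mean value theorem and (7.4), $|\operatorname{gen}(\pi^N_\eta)|\gtrsim\Theta/n$ for some $p\in[\frac14,\frac34]$.

If instead $\Theta$ is below that constant, omit $\sigma V$ from (6.4) and take $p=\frac12$. Then $\Phi(a)=a$ and $\operatorname{gen}(\pi^N_\eta)=1/(4n)$.

For SGLD itself, we use the standard coupling of Hardt, Recht and Singer (2016). Run it on $\mathbf z$ and $\bar{\mathbf z}$ with the same noise and minibatch indices. For $\eta\le1$, the gradient step contracts distances by the factor $1-\eta/2$, so
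$$\mathbb E|X_{k+1}-\bar X_{k+1}|\le(1-\eta/2)\,\mathbb E|X_k-\bar X_k|+\eta/n.$$
Thus $\mathbb E|X_k-\bar X_k|\le2/n$. Since $h$ is $1$-Lipschitz, (7.1) gives the bound $1/n$. ∎

## 8 Runtime Complexity: Proof of Corollary 2.6

Let $\mathcal I(u)=\langle u,Tu\rangle$. By (5.12), $P_\eta u=u-(I-K)Tu$. Since $0\le T\le I$ and $\|K\|\le\frac1{10}$,
$$\mathcal I(P_\eta u)\le\mathcal I(u)-(1.8-1.21)\|Tu\|^2\le(1-c\eta)\,\mathcal I(u).$$
Also $c\eta\operatorname{Var}_\rho(u)\le\mathcal I(u)\le\eta\|\nabla u\|^2$. Hence $\operatorname{Var}_\rho(P_\eta^k\phi)\lesssim e^{-ck\eta}\|\nabla\phi\|^2$. By Cauchy–Schwarz,
$$\|\operatorname{Law}(X_k)-\pi_\eta\|_{W_1}\lesssim A\,e^{-ck\eta/2}.$$

So $O(\eta^{-1}\log(A/\epsilon))$ iterations suffice at each of the step sizes involved. For the two upper bounds, take $\eta=c(\epsilon/d^N)^{1/(N+1)}$ in (2.3) and $\eta=c/k_*$ in (2.4).

For the converse, Theorem 2.4 forces $\mathcal E_W\lesssim\epsilon\log d$ whenever it applies, and this implies $1/\eta\gtrsim k_*/\log d$. In the remaining case $\eta<1/d\le\epsilon$, we have $k_*\le2d<2/\eta$. ∎

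## A Calculation for the Quadratic Loss

Let $f(x,z)=|x|^2/2$, which is regular. Then $\pi_t=\mathcal N(0,v_tI)$ with $v_t=(1-t/2)^{-1}$. Take
$$\phi(x)=\exp\Big(\mathrm i\,d^{-1/2}\sum_j\cos x_j\Big),$$
whose real and imaginary parts are $1$-Lipschitz.

The density of $\mathcal N(0,v_t)$ extends holomorphically to $|t|<2$. So do the mean $m(t)=e^{-v_t/2}$ and the variance $w(t)$ of $\cos x_1$. Since $\pi_t$ is a product measure, a Taylor expansion gives, uniformly for complex $|t|\le1$,
$$\pi_t(\phi)=\exp\Big(\mathrm i\sqrt d\,m(t)-\tfrac12w(t)+O(d^{-1/2})\Big).$$
Thus $|\rho(\phi)|\asymp1$. Moreover, as $d\to\infty$, the holomorphic function $s\mapsto\pi_{s/\sqrt d}(\phi)/\rho(\phi)$ converges to $e^{\mathrm im'(0)s}$ uniformly on $|s|\le1$, and $m'(0)\ne0$.

By Cauchy's estimates, for large $d$ its Taylor coefficients are uniformly bounded, and the one of order $N+1$ is bounded away from zero. Extrapolation cancels the orders $1,\dots,N$ but not $N+1$. Hence, for $d\ge C$ and $\eta\sqrt d\le c$,
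$$\|\hat\pi^N_\eta-\rho\|_{W_1}\gtrsim(\eta\sqrt d)^{N+1}.\qquad∎$$
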